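# Learning with Neyman-Pearson Performance Measures That Cannot Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Neyman-Pearson (NP) classifier is naturally graded by its distance from the optimal operating point. That distance involves the optimal false negative rate, for which no distribution-free estimate exists, so in practice it is replaced by Scott's NP score. This work asks whether the distance can be minimized anyway.

For the convex, monotone, homogeneous measures of this kind, we determine the best leading constant in a distribution-free oracle inequality and give a learning rule that attains it. One explicit function yields the constants for fixed scalar criteria, for rules that select from a class, and for rules that may leave the class. For Scott's measure $\mathcal M^{1/\alpha}$ they are $2$, $(1+\sqrt5)/2$ and $1$. The best fixed criterion is always a reweighted NP score, and only excess NP scores admit selection with constant one. We also find the exact price of consistency, show that any smaller constant brings in the curse of dimensionality, and treat comparisons across several datasets.

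## 1 Introduction

In Neyman-Pearson (NP) classification, the user fixes a level $\alpha\in(0,1)$ and seeks a classifier $f$ whose false negative rate $R_1(f)$ is small and whose false positive rate $R_0(f)$ is at most $\alpha$. Write $\beta_\alpha$ for the least false negative rate that any classifier achieves at this level. A classifier learned from data will usually miss the point $(\alpha,\beta_\alpha)$, and Scott [1] proposed to measure the miss by

$$\mathcal M^\kappa(f)=\kappa(R_0(f)-\alpha)_+ +(R_1(f)-\beta_\alpha)_+ .$$

He observed that $\mathcal M^\kappa$ cannot be estimated reliably, since $\beta_\alpha$ is unknown. He therefore also introduced

$$\mathcal E^\kappa(f)=\kappa(R_0(f)-\alpha)_+ +R_1(f),\qquad \mathcal N^\kappa(f)=\mathcal E^\kappa(f)-\beta_\alpha ,$$

and recommended the *NP score* $\mathcal E=\mathcal E^{1/\alpha}$ for practical use. His oracle inequality for $\mathcal N^\kappa$ competes with every member of a given class. His inequality for $\mathcal M^\kappa$ competes only with the members that satisfy the constraint.

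Must a measure be estimated in order to be minimized? The excess risk of conventional classification cannot be estimated either, but there the unknown Bayes error cancels from every comparison. In $\mathcal M^\kappa$ it does not. Take $\alpha=0.1$ and $\kappa=10$, and suppose two classifiers are known to have error rates $(0.11,0.05)$ and $(0.10,0.20)$. If $\beta_\alpha=0.13$, their values of $\mathcal M^\kappa$ are $0.10$ and $0.07$. If $\beta_\alpha=0.05$, they are $0.10$ and $0.15$. Even exact error rates do not tell us which classifier is better.

We can still hope to come within a constant factor of the better one. What is the smallest such factor? Does the NP score achieve it, or does any scalar criterion? We answer these questions for a family of measures that contains $\mathcal M^\kappa$ and its counterparts in other norms.

Section 2 states the main results. Section 3 constructs the distributions behind the lower bounds. Section 4 treats rules that leave the class, several datasets, and bounds in expectation. Sections 5 and 6 discuss practical use and extensions. The remaining proofs appear in an appendix.

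## 2 Main Results

A *distribution* means a pair $(\mathbf P_0,\mathbf P_1)$ of class-conditional laws on $\mathcal X\subset\mathbb R^d$ with Lebesgue densities. A classifier may be randomized, so that $f:\mathcal X\to[0,1]$, $R_0(f)=\mathbf E_0f$ and $R_1(f)=1-\mathbf E_1f$. By Lyapunov's convexity theorem this does not change $\beta_\alpha$. The sample $S$ consists of $n_y$ independent draws from $\mathbf P_y$, $y=0,1$, and $\widehat R_y$ denotes the empirical error rates.

Let $e(f)=(R_0(f)-\alpha)_+/\alpha$ be the relative violation of the constraint, so that $\mathcal E=e+R_1$. The following fact is from [1]. We include a short proof.

**Lemma 1.** *Every classifier satisfies $\mathcal E(f)\ge\beta_\alpha$. Hence $\beta_\alpha=\inf_f\mathcal E(f)$.*

*Proof.* For any $e\ge e(f)$,

$$R_0\Big(\frac f{1+e}\Big)\le\alpha,\qquad R_1\Big(\frac f{1+e}\Big)=\frac{e+R_1(f)}{1+e}\le e+R_1(f).\tag{1}$$

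Take $e=e(f)$. For the second claim, note that $\mathcal E=R_1$ when $R_0\le\alpha$. □

**Definition 1.** *A* net error *is a measure $\mathcal D(f)=\Gamma\big(e(f),R_1(f)-\beta_\alpha\big)$, where $\Gamma:\mathbb R^2\to\mathbb R$ is convex, positively homogeneous, and nondecreasing in each argument, with $\Gamma(0,1)=1$ and $\gamma:=\Gamma(1,-1)>0$.*

The condition $\gamma>0$ ensures that violating the constraint always costs something. It is convenient to change coordinates. Put $u(f)=\gamma e(f)$ and $G(u,s)=\Gamma(u/\gamma,\,s-u/\gamma)$. Then

$$\mathcal D(f)=G\big(u(f),\,\mathcal E(f)-\beta_\alpha\big),$$

and both arguments are nonnegative. The function $G$ is convex and positively homogeneous, hence subadditive and Lipschitz. For $u,s,t\ge0$,

$$G(0,s)=s,\qquad u\le G(u,s)\le u+s,\qquad 0\le G(u,s+t)-G(u,s)\le t.\tag{2}$$

Our results are governed by the function

$$H(w)=\sup_{\tau\ge0}\frac{w+\tau}{G(1,\tau)},\qquad w\ge0 .$$

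The ratio tends to $1$ as $\tau\to\infty$, so $1\le H<\infty$. By (2), $H$ is nondecreasing and 1-Lipschitz. By homogeneity,

$$wu+s\le H(w)\,G(u,s)\qquad(u,s\ge0).\tag{3}$$

Let $C_*\ge1$ be the unique solution of

$$C_*=H(1/C_*).$$

For example, let $\mathcal D$ be the $\ell_p$ norm of $\big(\kappa(R_0-\alpha)_+,\,(R_1-\beta_\alpha)_+\big)$, and put $\rho=1/(\kappa\alpha)$. Then $G(u,s)=\|(u,(s-\rho u)_+)\|_p$ for $u,s\ge0$, and $H(w)=\|(\rho+w,1)\|_{p'}$ with $p'$ the conjugate exponent. The case $p=1$ is $\mathcal M^\kappa$. The three columns below will turn out to be the optimal constants.

| Net error | Fixed criterion, $H(1)$ | Selection, $C_*$ | Any classifier, $H(0)$ |
|---|---|---|---|
| $\mathcal M^\kappa$ | $1+\rho$ | $(\rho+\sqrt{\rho^2+4})/2$ | $\max(1,\rho)$ |
| $\ell_2$, $\kappa=1/\alpha$ | $\sqrt5$ | $1.839\ldots$ | $\sqrt2$ |
| $\ell_\infty$, $\kappa=1/\alpha$ | $3$ | $1+\sqrt2$ | $2$ |
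| $\mathcal N^\kappa$, $\kappa>1/\alpha$ | $1$ | $1$ | $1$ |

### 2.1 Comparing classifiers

A *fixed criterion* is an arbitrary real function $\Psi$ of the two error rates. We write $\Psi(f)$ for $\Psi(R_0(f),R_1(f))$, and smaller values are preferred.

**Theorem 1.** *Let $\kappa_*=(1+\gamma)/\alpha$. For all distributions and classifiers,*

$$\mathcal D(f)\le\mathcal N^{\kappa_*}(f)\le H(1)\,\mathcal D(f).\tag{4}$$

*In particular, $\mathcal E^{\kappa_*}(f)\le\mathcal E^{\kappa_*}(g)$ implies $\mathcal D(f)\le H(1)\mathcal D(g)$.*

*Conversely, for any fixed criterion $\Psi$ and any $1\le C<H(1)$, there are a distribution and classifiers $f,g$ with $\Psi(f)\le\Psi(g)$ and $\mathcal D(f)>C\mathcal D(g)$. For $\Psi=\mathcal E$ this is true of every finite $C$.*

Thus, whatever net error one cares about, a best fixed criterion lies in Scott's family. Its weight is larger than $1/\alpha$. For $\mathcal M^\kappa$ the weight is $\kappa+1/\alpha$.

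### 2.2 Designing classifiers

A *selection rule* for a class $\mathcal F$ maps the sample, possibly at random, to a member of $\mathcal F$. Such a rule can improve on every fixed criterion, because by Lemma 1 each candidate supplies an upper bound on $\beta_\alpha$.

As in [1], call $\phi_y=\phi_y(f,S,\delta_y)$, $y=0,1$, a *complexity penalty pair* if, for every distribution and each $y$, the inequality $|R_y(f)-\widehat R_y(f)|\le\phi_y$ holds for all $f\in\mathcal F$ with probability at least $1-\delta_y$. The VC, Occam, Rademacher and union penalties of [1] are examples. We round $\phi_y$ up to a multiple of $1/n_y$, so that the minima below are attained.

Define the pessimistic rates $\bar R_y=\min(1,\widehat R_y+\phi_y)$, and compute $\bar e$, $\bar u$ and $\bar{\mathcal E}$ from them. Set $\bar\beta=\min_{f\in\mathcal F}\bar{\mathcal E}(f)$. Given a parameter $A\in[1,C_*]$, the rule NP-SEL is

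$$\widehat f=\arg\min_{f\in\mathcal F}\ \min\Big\{G\big(\bar u(f),\bar{\mathcal E}(f)-\bar\beta\big),\ \ \frac{\bar u(f)}A+\bar{\mathcal E}(f)-\bar\beta\Big\}.\tag{5}$$

The first expression is the net error with $\bar\beta$ in place of $\beta_\alpha$. The second is a reweighted NP score. Each classifier is judged by whichever favors it.

**Theorem 2.** *Let $(\phi_0,\phi_1)$ be a complexity penalty pair for $\mathcal F$, and define the oracle bound*

$$\mathcal B=\inf_{f\in\mathcal F}\Big\{\mathcal D(f)+2\,\Gamma\big(\phi_0(f,S,\delta_0)/\alpha,\ \phi_1(f,S,\delta_1)\big)\Big\}.$$

*With probability at least $1-(\delta_0+\delta_1)$, NP-SEL satisfies*

$$\mathcal D(\widehat f)\le\min\big\{H(1/A)\,\mathcal B,\ \ A\,\mathcal B+\bar\beta-\beta_\alpha\big\}.$$

*In particular, $A=C_*$ gives $\mathcal D(\widehat f)\le C_*\mathcal B$.*

For Scott's first measure this reads

$$\mathcal M^\kappa(\widehat f)\le\frac{\rho+\sqrt{\rho^2+4}}2\ \inf_{f\in\mathcal F}\big\{\mathcal M^\kappa(f)+2\kappa\phi_0+2\phi_1\big\}.$$

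The infimum runs over the whole class, and the penalty terms are those of the bound for $\mathcal N^\kappa$ in [1, Theorem 2]. The constant cannot be lowered at any sample size.

**Theorem 3.** *Let $1\le C<C_*$. There are $r>0$ and a class $\mathcal F$ of two classifiers on $[0,1]^2$ such that, for all $n_0,n_1$ and every selection rule,*

$$\sup_{(\mathbf P_0,\mathbf P_1)}\mathbf P_S\Big(\mathcal D(\widehat f)>C\min_{\mathcal F}\mathcal D+r\Big)\ge\frac12 .$$

**Corollary 1.** *The only net errors with $C_*=1$ are the measures $\mathcal N^\kappa$, $\kappa>1/\alpha$.*

*Proof.* We have $C_*=1$ exactly when $H(1)=1$. By (2) and (3), this means $G(u,s)=u+s$ for $u,s\ge0$, in which case $\mathcal D=\mathcal N^{\kappa_*}$. □

### 2.3 Consistency and rates of convergence

Say that a rule has *pointwise constant* $C$ on $\mathcal F$ if, for every $r>0$ and every distribution,

$$\mathbf P_S\Big(\mathcal D(\widehat f)>C\inf_{\mathcal F}\mathcal D+r\Big)\to0\qquad\text{as }n_0,n_1\to\infty .$$

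It has *uniform constant* $C$ if the convergence is uniform over distributions. Pointwise constant one is consistency within the class. It is achievable, since $\beta_\alpha$ can be learned for each fixed distribution, but it has a price.

**Theorem 4.** *Let $1\le A\le C_*$. On every finite class, some selection rule has pointwise constant $A$ and uniform constant $H(1/A)$. If $1\le C<H(1/A)$, there is a class of two classifiers on which no selection rule has both pointwise constant $A$ and uniform constant $C$.*

Consistency therefore raises the best uniform constant from $C_*$ to $H(1)$, and gives up the whole advantage over fixed criteria. For $\mathcal M^\kappa$ the tradeoff is $C=\rho+1/A$.

The number $C_*$ is also a threshold for rates. Fix two classifiers and a known partition of $[0,1]^2$ into $k$ cells. Suppose both densities are constant on cells, and let $n_0=n_1=n$. Consider the minimax value, over selection rules, of $\mathbf E\big(\mathcal D(\widehat f)-C\min_{\mathcal F}\mathcal D\big)_+$. Let $r(C,k,n)$ be its supremum over the two classifiers and the partition.

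**Theorem 5.** *If $C\ge C_*$, then $r(C,k,n)\le c_1/\sqrt n$ for all $k$. If $1\le C<C_*$, then for all sufficiently large $k$ and all $n$,*

$$c_2\min\Big\{1,\sqrt{\frac k{n\log k}}\Big\}\le r(C,k,n)\le c_1\sqrt{\frac kn}.$$

*The positive constants $c_1,c_2$ depend only on $\alpha$, $\Gamma$ and $C$.*

Below $C_*$, choosing between two classifiers is nearly as hard as estimating both densities.

### 2.4 Relation to previous work

The distribution-free bounds of Cannon et al. [2], Scott and Nowak [3], Rigollet and Tong [4], and Kalan and Kpotufe [5] compare the learned classifier with the best member of a class that satisfies the constraint, or a convex version of it. So does [1, Theorem 1], the closest result to ours. It bounds $\mathcal M^\kappa$ with constant one, but it does not compete with a classifier that exceeds $\alpha$ even slightly. Theorem 2 of [1] competes with the whole class, for $\mathcal N^\kappa$ only. Corollary 1 shows that this restriction is necessary, and Theorems 2 and 3 give the sharp replacement. Plug-in rules [6] approach $\beta_\alpha$ itself, but their rates require smoothness.

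The model for our question is density estimation in total variation. There Yatracos [7] showed how to minimize, within a factor of 3, a loss that cannot be estimated. Bousquet, Kane and Moran [8] showed that 3 is optimal for selection and that leaving the class gives 2. That argument rests on the triangle inequality, whereas ours rests on Lemma 1.

Several ingredients are borrowed. One-sided inference for functionals is due to Donoho [9], and the difficulty of estimating the Bayes error is studied in [10]. The paired perturbation in Section 3 is standard in uniformity testing [11]. For $\mathcal M^{1/\alpha}$, our two-classifier example has the same payoffs as the single-job game in scheduling with testing [12], where the values $(1+\sqrt5)/2$ and $4/3$ already appear. Theorem 4 resembles the consistency and robustness tradeoffs of online algorithms [13]. The lower bound in Theorem 5 is a reduction from tolerant testing [14].

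## 3 Distributions That Hide the Optimal Error Rate

The next lemma shows that, near the point $(\alpha,0)$, Lemma 1 is essentially all that a sample can certify about $\beta_\alpha$.

**Lemma 2.** *Fix finitely many points $(u_i,s_i)\in[0,\infty)^2$, a number $\eta>0$, and $K>\max_iu_i/\gamma$. For every sufficiently small $\epsilon>0$ there are classifiers $f_i$ on $[0,1]^2$ and a distribution $\mathbf P^\circ$ with $\beta_\alpha=\epsilon K$ and*

$$R_0(f_i)=\alpha(1+\epsilon u_i/\gamma),\qquad R_1(f_i)=\epsilon(K+s_i+\eta-u_i/\gamma).\tag{6}$$

*Moreover, given $t\in[0,K]$, sample sizes $n_0,n_1$, and $\zeta>0$, there is a finite family of distributions satisfying (6) and $\beta_\alpha=\epsilon(K-t)$, whose average sample law is within $\zeta$ in total variation of the sample law under $\mathbf P^\circ$.*

We call this family the *$t$-alternative*. Under each of its members,

$$\mathcal D(f_i)=\epsilon\,G(u_i,s_i+t+\eta),\tag{7}$$

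and the same holds under $\mathbf P^\circ$ with $t=0$. By (2), dropping $\eta$ changes this value by at most $\epsilon\eta$. Whenever we use the lemma, $K$ is taken at least as large as the value of $t$ in question.

*Proof.* Write $(x_i,y_i)$ for the rates in (6). Choose $\nu\in(0,1)$ so close to one that $(u_i/\gamma-s_i-\eta)/\nu<u_i/\gamma$ for all $i$. Put

$$a=\alpha(1-\epsilon K)^{-1/\nu},\qquad z_i=a(1-y_i)^{1/\nu}=\alpha\Big(1+\frac\epsilon\nu(u_i/\gamma-s_i-\eta)+O(\epsilon^2)\Big).$$

For small $\epsilon$ we have $z_i<\min(a,x_i)$, $a+x_i-z_i\le1$, and $a\le2\alpha$.

Write $X=(U,W)$, and let $\mathbf P_0$ be uniform on the square. Under $\mathbf P_1$, let $U$ have distribution function $(z/a)^\nu$ on $[0,a]$, and let $W$ be independent of $U$ with the following density. Split $[0,1]$ into $k$ equal blocks. The density is $1+\theta\sigma_j$ on the left half of block $j$ and $1-\theta\sigma_j$ on the right half, where $\theta\in[0,1]$ and $\sigma_j=\pm1$. Let $f_i$ be the indicator of $U\in[0,z_i]\cup[a,a+x_i-z_i]$. Then (6) holds for all $\theta$, $k$ and $\sigma$.

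The value $\beta_\alpha$ depends only on $\theta$, and it is continuous in $\theta$ because $\mathbf P_1$ is continuous in total variation. At $\theta=0$, which defines $\mathbf P^\circ$, the likelihood ratio decreases in $U$, so $\beta_\alpha=1-(\alpha/a)^\nu=\epsilon K$. At $\theta=1$ the support of $\mathbf P_1$ has area $a/2\le\alpha$, so $\beta_\alpha=0$. Some $\theta$ therefore gives $\beta_\alpha=\epsilon(K-t)$.

Average over uniformly random signs. The blocks occupied by the class 1 observations have the same law for every $\theta$. If these blocks are distinct, the halves are independent fair coins, as they are when $\theta=0$. The total variation distance is thus at most $n_1^2/k$, which is below $\zeta$ for large $k$. □

In these distributions the likelihood ratio is strictly decreasing in $U$ wherever it is positive. They therefore also satisfy the no-ties assumption A2 of [1].

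## 4 Generalizations of Theorems 2 and 3

### 4.1 Leaving the class

Let $f_0$ minimize $\bar{\mathcal E}$ over $\mathcal F$, and consider the randomized classifier $\widetilde f=f_0/(1+\bar e(f_0))$.

**Theorem 6.** *With probability at least $1-(\delta_0+\delta_1)$, we have $R_0(\widetilde f)\le\alpha$ and $\mathcal D(\widetilde f)\le H(0)\mathcal B$. If $0\le C<H(0)$, there is a class of two classifiers on which no learning rule, whatever classifiers it outputs, has uniform constant $C$.*

For $\mathcal M^\kappa$ we have $H(0)=1$ exactly when $\kappa\ge1/\alpha$. Scott's weight $1/\alpha$ is thus the smallest at which $\mathcal M^\kappa$ admits an oracle inequality with constant one over the whole class.

### 4.2 Several datasets

Suppose finitely many candidates are compared on $m$ datasets, each with its own distribution and its own independent sample. A candidate provides one classifier per dataset, and its net error is the sum of the $m$ net errors. A selection rule must name one candidate.

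**Theorem 7.** *For $m\ge2$, the least uniform constant achievable on all finite sets of candidates is $H(1)$. It is attained by minimizing the sum of the empirical scores $\mathcal E^{\kappa_*}$.*

The advantage of NP-SEL over fixed criteria is therefore special to a single dataset.

### 4.3 Bounds in expectation

If the guarantee need only hold on average, choosing the candidate at random helps. Define $C_m$ by

$$1-\frac1{C_m}=\max_{0\le p\le1/m}\ \frac{m\rho\,p(1-p)}{1+(m-1)\rho p}.\tag{8}$$

**Theorem 8.** *Let $\mathcal D=\mathcal M^\kappa$ with $\rho=1/(\kappa\alpha)\le2$, summed over $m\ge1$ datasets. For every finite set of candidates, some selection rule satisfies*

$$\mathbf E\,\mathcal D(\widehat f)\le C_m\min\mathcal D+o(1)$$

*uniformly over distributions as the sample sizes grow. No smaller constant has this property.*

At $\kappa=1/\alpha$, the constants are $C_1=4/3$, $C_2=(5+4\sqrt2)/7$, and $C_m=2-1/m$ for $m\ge3$.

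## 5 Practical Matters

Suppose the measure of interest is $\mathcal M^{1/\alpha}$. If each classifier must be reported with a number of its own, or if scores will be added across datasets, Theorems 1 and 7 recommend $\mathcal E^{2/\alpha}$.

For a leaderboard on one dataset, take $A=\varphi=(1+\sqrt5)/2$ in (5). This amounts to sorting by

$$\min\big\{\bar e+(\bar R_1-\bar\beta)_+,\ \ \varphi\,\bar e+\bar R_1-\bar\beta\big\}.$$

The proof of Theorem 2 compares classifiers two at a time. Hence every entry is within a factor $\varphi$ of every entry below it, up to the penalties. A new entry can lower $\bar\beta$ and so reorder the old ones. By Theorem 1, a ranking based on error rates that never does this cannot have a constant below 2.

## 6 Extensions

Theorem 2 uses the NP problem only through Lemma 1 and the penalties. It therefore covers the anomaly detection setting of [1, Section 6.1] when the inlier and outlier measures are probability measures with densities, with $1-\alpha$ as the level.

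Three matters are not settled here. We do not know the constant in expectation for other net errors, or for $\rho>2$ in general. Two-sided distances such as $|R_0-\alpha|+|R_1-\beta_\alpha|$ are not monotone and fall outside Definition 1. Finally, a factor $\sqrt{\log k}$ separates the bounds in Theorem 5.

## A Proofs

### A.1 Proof of Theorem 1

Since $\mathcal N^{\kappa_*}=u+(\mathcal E-\beta_\alpha)$, inequality (4) follows from (2) and from (3) with $w=1$.

For the converse, choose $\tau$ with $Q:=1+\tau>CG(1,\tau)$. Then $Q>1$. Fix an integer $L\ge1$ and $K_0>(1+1/\gamma)Q^{L+1}$. For each $i=0,\dots,L$, apply Lemma 2 with $K=K_0-Q^{i+1}$ to the points

$$(u_j,s_j)=(Q^j,\ Q^{i+1}-Q^j),\qquad 0\le j\le\min(i+1,L),$$

using the same $\eta$ and $\epsilon$ each time. Since $K+s_j=K_0-Q^j$, the pair of error rates $p_j$ given by (6) does not depend on $i$.

Up to $\epsilon\eta$, in the $i$th distribution with $i<L$ the net errors at $p_i$ and $p_{i+1}$ are $\epsilon Q^iG(1,\tau)$ and $\epsilon Q^{i+1}$. In the $L$th distribution, those at $p_L$ and $p_0$ are $\epsilon Q^LG(1,\tau)$ and $\epsilon G(1,Q^{L+1}-1)$. By continuity at $(0,1)$, we have $G(1,Q^{L+1}-1)/Q^{L+1}\to1$. So for large $L$ and small $\eta$, the second error exceeds $C$ times the first in every case. If $\Psi$ had no counterexample, then

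$$\Psi(p_0)<\Psi(p_1)<\dots<\Psi(p_L)<\Psi(p_0),$$

which is impossible.

For $\Psi=\mathcal E$, let $f$ and $g$ realize the points $(1,0)$ and $(0,\eta)$. Under $\mathbf P^\circ$ we have $\mathcal E(f)<\mathcal E(g)$, while $\mathcal D(f)\ge\epsilon$ and $\mathcal D(g)=2\epsilon\eta$. Take $\eta$ small. □

### A.2 Proof of Theorem 2

The main step is deterministic.

**Lemma 3.** *Let $1\le A\le C_*$ and $J(u,s)=\min\{G(u,s),\,u/A+s\}$. If $u,s,u',s'\ge0$ and $J(u,s)\le J(u',s')$, then for all $t\ge0$,*

$$G(u,s+t)\le\min\big\{H(1/A)\,G(u',s'+t),\ \ A\,G(u',s'+t)+t\big\}.$$

*Proof.* Put $C=H(1/A)$, so that $C\ge C_*\ge A$. Write $\ell=u/A+s$ and $\ell'=u'/A+s'$. By (2), $G(u,s)\le A\ell$, and hence

$$G(u,s)\le AJ(u,s)\le AG(u',s').\tag{9}$$

Together with (2), this gives the second bound. For the first, (3) gives

$$\ell'+t\le C\,G(u',s'+t).\tag{10}$$

We consider three cases.

First, suppose $J(u,s)=G(u,s)$. Then $G(u,s+t)\le J(u,s)+t\le\ell'+t$, and (10) applies.

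Second, suppose $J(u,s)=\ell$ and $u\le u'$. Write $u=\lambda u'$ with $\lambda\in[0,1]$. From $\ell\le\ell'$ we get $s\le\lambda s'+(1-\lambda)\ell'$. By monotonicity, subadditivity and (10),

$$G(u,s+t)\le\lambda G(u',s'+t)+(1-\lambda)(\ell'+t)\le C\,G(u',s'+t).$$

Third, suppose $J(u,s)=\ell$ and $u>u'$. Now $\ell\le\ell'$ forces $s<s'$. Let $\psi$ be the right derivative of the convex function $G(1,\cdot)$. It is nondecreasing and at most one. The right derivative of $G(u,s+t)$ in $t$ is $\psi((s+t)/u)$. That of $G(u',s'+t)$ is $\psi((s'+t)/u')$, or one if $u'=0$, and so it is at least as large. Integrating and using (9),

$$G(u,s+t)-G(u',s'+t)\le G(u,s)-G(u',s')\le(A-1)\,G(u',s'+t).$$

Since $A\le C$, the lemma follows. □

With probability at least $1-(\delta_0+\delta_1)$, we have $R_y\le\bar R_y\le R_y+2\phi_y$ on $\mathcal F$ for $y=0,1$. On this event, Lemma 1 gives $t:=\bar\beta-\beta_\alpha\ge0$. Monotonicity and subadditivity of $\Gamma$ give, for all $f\in\mathcal F$,

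$$\mathcal D(f)\le G\big(\bar u(f),\bar{\mathcal E}(f)-\beta_\alpha\big)\le\mathcal D(f)+2\Gamma(\phi_0/\alpha,\phi_1).\tag{11}$$

Apply Lemma 3 with this $t$ to the points $(\bar u,\bar{\mathcal E}-\bar\beta)$ of $\widehat f$ and of an arbitrary $f\in\mathcal F$. Then use (11) and take the infimum over $f$. □

The same proof works for any $\bar\beta$ between $\beta_\alpha$ and $\min_{\mathcal F}\bar{\mathcal E}$.

### A.3 Proofs of Theorems 3 and 4

Suppose $A\ge1$ and $1\le C<H(1/A)$. By continuity of $H$, there are $w,\tau>0$ with

$$Aw<1,\qquad w+\tau>CG(1,\tau).\tag{12}$$

Let $f$ and $g$ realize the points $(1,0)$ and $(0,w)$ in Lemma 2. By (7), for small $\eta$ there is $r>0$, independent of the sample sizes, such that

$$\mathcal D(f)>A\mathcal D(g)+r\ \text{ under }\mathbf P^\circ,\qquad \mathcal D(g)>C\mathcal D(f)+r\ \text{ under the }\tau\text{-alternative}.$$

If a rule selects $g$ with probability $q$ under $\mathbf P^\circ$, it does so with probability at least $q-\zeta$ under some member of the alternative.

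For Theorem 3, take $A=C$, which is allowed because $C<C_*$ implies $C<H(1/C)$. The supremum in the theorem is then at least $\max(1-q,q)\ge1/2$. For the negative part of Theorem 4, pointwise constant $A$ forces $q\to1$, which rules out uniform constant $C$.

For the positive part, let $h_1,h_2,\dots$ list the indicators of finite unions of dyadic cubes. Take $\delta_y=1/n_y$. By Hoeffding's inequality and the union bound, valid penalties before rounding are

$$\sqrt{\frac{\log(2|\mathcal F|/\delta_y)}{2n_y}}\ \text{ on }\mathcal F,\qquad\sqrt{\frac{\log(2^{j+1}/\delta_y)}{2n_y}}\ \text{ for }h_j .$$

Run NP-SEL on $\mathcal F$, but let $\bar\beta$ be the least value of $\bar{\mathcal E}$ over both $\mathcal F$ and the $h_j$. By the remark ending Section A.2, the bounds of Theorem 2 hold with probability at least $1-2(\delta_0+\delta_1)$. The first bound gives the uniform constant. On the same event,

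$$\bar\beta\le\inf_j\{\mathcal E(h_j)+2\phi_0(h_j)/\alpha+2\phi_1(h_j)\}.$$

The $h_j$ approximate every measurable set in $(\mathbf P_0+\mathbf P_1)$-measure, so for a fixed distribution the right side tends to $\beta_\alpha$. The second bound now gives the pointwise constant. □

### A.4 Proof of Theorem 5

*Upper bounds.* Let $\xi$ be the largest deviation among the four empirical error rates, so that $\mathbf E\xi=O(n^{-1/2})$. Run (5) with $A=C_*$ and no penalties. By Lemma 1, $t=\bar\beta-\beta_\alpha+(1+1/\alpha)\xi$ is nonnegative. Lemma 3 with this $t$, and the Lipschitz property of $G$, give $\mathcal D(\widehat f)\le C_*\min\mathcal D+O(\xi)$.

For general $C\ge1$, estimate both densities by histograms. The expected total variation errors are $O(\sqrt{k/n})$. Since $\beta_\alpha=\inf_f\mathcal E(f)$, the plug-in estimate of $\beta_\alpha$ has an error of the same order, and so do the plug-in net errors. Select the smaller one.

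*Lower bound.* We use the following consequence of [14, Corollary 3.2]. There are absolute constants $c,c'>0$ such that, for large $k$ and $0<\epsilon_1<\epsilon_2\le c$, a test that decides with probability at least $4/5$ whether a law on $k$ points is within $\epsilon_1$ of uniform or at least $\epsilon_2$ from uniform, in total variation, needs at least

$$c'\,\frac k{\log k}\Big(\frac{\epsilon_1}{\epsilon_2^2}\Big)^2$$

observations.

Take $w,\tau$ from (12) with $A=C$. Choose $0<b<\min(1/2,1-\alpha)$ and $0<\eta<1$ so small that

$$1-C(w+\eta\tau)\ge\eta,\qquad w+(1-\eta)\tau-CG(1,\tau+b/\gamma)\ge\eta .$$

Put $a=\alpha/(1-b)$, $s_0=\min\{\gamma b,\,(1-b)/w,\,1/\tau\}$ and $\theta=\tau s_0$.

Let $q$ be a law on $k-1$ points at total variation distance $\Delta$ from uniform. View it as a density $\tilde q$ that is constant on $k-1$ equal subintervals of $[0,1]$. Let $\mathbf P_0$ be uniform on the square. Under $\mathbf P_1$, let $U$ be uniform on $[0,a]$ and let $W$ be independent with density $1-\theta+\theta\tilde q$. Both densities are constant on a fixed partition with $k$ cells, and $n$ draws from $q$ suffice to simulate the sample.

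Here $\beta_\alpha=b-t$, where $t=\theta\Lambda(1-b)$ and $\Lambda(z)=\max_{|E|=z}\int_E(\tilde q-1)$. The function $\Lambda$ is concave, vanishes at $0$ and $1$, and has maximum $\Delta$. Hence $\theta b\Delta\le t\le\theta\Delta$.

For $0<s\le s_0$, let $f_s$ indicate $U\le\alpha(1+s/\gamma)$ and let $g_s$ indicate $U\le\alpha(1-ws/(1-b))$. Then

$$\mathcal D(f_s)=G(s,\,t+bs/\gamma),\qquad\mathcal D(g_s)=ws+t .$$

If $t\le\eta\tau s$, then $\mathcal D(f_s)-C\mathcal D(g_s)\ge\eta s$. If $(1-\eta)\tau s\le t\le\tau s$, then $\mathcal D(g_s)-C\mathcal D(f_s)\ge\eta s$.

Let $r>r(C,k,n)$ and $s_*=5r/\eta^2$. For each scale $s_j=(1-\eta)^js_0$ with $s_j\ge s_*$, run on $\{f_{s_j},g_{s_j}\}$ a rule whose expected remainder is at most $r$. Use the same sample each time, and declare $q$ far from uniform if some rule returns $f_{s_j}$.

If $\Delta\le\eta s_*/s_0$, then $t\le\eta\tau s_*$. By Markov's inequality the test errs with probability at most $\sum_jr/(\eta s_j)\le r/(\eta^2s_*)=1/5$. If $\Delta\ge s_*/(bs_0)$, then $\tau s_*\le t\le\tau s_0$, so one of our scales has $(1-\eta)\tau s_j\le t\le\tau s_j$. The test then errs with probability at most $r/(\eta s_*)\le1/5$.

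Both thresholds on $\Delta$ are constant multiples of $r$. Hence either $r$ exceeds a positive constant, or $n$ is at least a constant times $k/(r^2\log k)$. □

### A.5 Proof of Theorem 6

Work on the event of Section A.2. By (1), $R_0(\widetilde f)\le\alpha$ and $\mathcal D(\widetilde f)=R_1(\widetilde f)-\beta_\alpha\le\bar{\mathcal E}(f)-\beta_\alpha$ for every $f\in\mathcal F$. Now apply (3) with $w=0$, and then (11).

For the converse, choose $\tau>CG(1,\tau)$ and realize the points $(0,0)$ and $(1,0)$. Suppose a rule has uniform constant $C$. Since $\mathcal D$ is bounded, $\mathbf E\mathcal D(\widehat f)\le C\min\mathcal D+o(1)$ uniformly.

Under $\mathbf P^\circ$ we have $\min\mathcal D\le\epsilon\eta$, and every classifier satisfies $R_1=\mathcal E-e\ge\epsilon K-\mathcal D/\gamma$. Therefore

$$\mathbf ER_1(\widehat f)\ge\epsilon(K-C\eta/\gamma)-o(1).$$

The left side is the mean of a $[0,1]$-valued function of the sample, one further class 1 observation, and the rule's own randomness. So the same bound holds on average over the $\tau$-alternative built for sample sizes $(n_0,n_1+1)$, with $\zeta\to0$.

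Under that alternative, $\mathcal D\ge\Gamma(0,R_1-\beta_\alpha)\ge R_1-\epsilon(K-\tau)$, while $\min\mathcal D\le\epsilon(G(1,\tau)+\eta)$. We obtain $\tau-C\eta/\gamma\le C(G(1,\tau)+\eta)$, which is false for small $\eta$. □

### A.6 Proof of Theorem 7

For the upper bound, sum (4) over datasets. The unknown values of $\beta_\alpha$ cancel from comparisons of $\mathcal N^{\kappa_*}$, and the finitely many empirical scores converge uniformly over distributions.

For the lower bound, let $C<H(1)$ and choose $\tau$ with $1+\tau>CG(1,\tau)$. Let $f$ and $g$ realize $(1,0)$ and $(0,0)$, and take the candidates $(f,g,g,\dots,g)$ and $(g,f,g,\dots,g)$. Put the $\tau$-alternative on dataset 1 and $\mathbf P^\circ$ elsewhere. Up to $m\epsilon\eta$, the two net errors are $\epsilon G(1,\tau)$ and $\epsilon(1+\tau)$. Putting the alternative on dataset 2 instead exchanges these values. The two average sample laws are within $2\zeta$, so every rule picks the candidate of error $\epsilon(1+\tau)$ with probability at least $1/2-\zeta$ in one of the two situations. Take $\eta$ small. □

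### A.7 Proof of Theorem 8

Write $C=C_m$, and let $|\cdot|$ denote the $\ell_1$ norm. Taking $p=1/m$ in (8) shows $C\ge1+\rho-\rho/m$. This gives $C\ge\rho$ when $m\ge2$. When $m=1$ we have $C=4/(4-\rho)\ge\rho$ as well.

**Lemma 4.** *Let $(\mu,\sigma)\in[0,\infty)\times[0,\infty)^m$ be random, with finitely many outcomes of positive probability and $|\sigma|\le\rho\mu$. Put $\pi(z)=\mathbf E|(\sigma-z)_+|$, and let $V$ be the least value of $\mu+\pi(\sigma)$ over the outcomes. Then $V\le C\,\mathbf E\mu$.*

*Proof.* Suppose not. Multiply $(\mu,\sigma)$ at each outcome by its own factor in $[0,1]$. Choose the factors to maximize $V-C\mathbf E\mu$ and, subject to that, to minimize $\mathbf E\mu$. This is possible by compactness. We still have $V>C\mathbf E\mu\ge\mathbf E|\sigma|=\pi(0)$, so $\mu>0$ at every outcome.

Suppose an outcome of probability $q$ has $\mu+\pi(\sigma)>V$. Shrinking it by a factor $1-\delta$, with $\delta$ small, lowers $\mathbf E\mu$ by $q\delta\mu$. It lowers $\pi$, and hence $V$, by at most $q\delta\rho\mu$. Since $C\ge\rho$, this contradicts our choice. After rescaling, therefore, $\mu+\pi(\sigma)=V=1$ at every outcome.

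Let $S_j(z)=\mathbf P(\sigma_j>z)$ and $\bar S_j=\min(S_j,1/2)$, and let $T_j$ be the largest value of $\sigma_j$. Put $a_j=\int_0^\infty\bar S_j$ and $a=\sum_ja_j$, so that $a\le\mathbf E|\sigma|<1$. If $a=0$ then $\mu=1$ always, a contradiction. Otherwise, by the Cauchy-Schwarz inequality,

$$1-\mathbf E\mu=\mathbf E\pi(\sigma)=\sum_j\int_0^{T_j}S_j(1-S_j)\le\sum_j\int_0^{T_j}\bar S_j(1-\bar S_j)\le a-\frac{a^2}{\sum_jT_j}.$$

Since $1/\rho\ge1/2$, we have $z/\rho+\int_z^\infty S_i\ge a_i$ for all $z\ge0$. At an outcome with $\sigma_j=T_j$, this gives

$$1\ge|\sigma|/\rho+\pi(\sigma)\ge T_j/\rho+a-a_j .$$

Summing over $j$ yields $\sum_jT_j\le\rho(m-(m-1)a)$. Define $p=a/\big(\rho(m-(m-1)a)\big)$. Then

$$a=\frac{m\rho p}{1+(m-1)\rho p},\qquad1-\mathbf E\mu\le a(1-p).$$

If $p\le1/m$, then (8) gives $\mathbf E\mu\ge1/C$. If $p>1/m$, then $\mathbf E\mu\ge a/\rho>1/(1+\rho-\rho/m)\ge1/C$. Either case contradicts $V>C\mathbf E\mu$. □

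*Upper bound.* Form the pessimistic rates and $\bar\beta_j$ on each dataset $j$, using the finite-class penalties of Section A.3. For $u,s,t\ge0$,

$$G(u,s+t)=u+(s-\rho u)_+ +\big(t-(\rho u-s)_+\big)_+ .$$

Let $t_j$ be the gap between $\bar\beta_j$ and the optimal false negative rate on dataset $j$. On the box $\prod_j[0,\bar\beta_j]$, the pessimistic net error of candidate $i$ thus has the form

$$F_i(t)=\mu_i+|(t-\sigma_i)_+|,$$

where $\mu_i$ and $\sigma_i\ge0$ are computed from the data and $|\sigma_i|\le\rho\mu_i$.

We claim that some probability vector $(q_i)$ satisfies $\sum_iq_iF_i\le C\min_iF_i$ on the box. By the minimax theorem, it is enough to show $\min_i\mathbf EF_i(t)\le C\,\mathbf E\min_iF_i(t)$ for every finitely supported random $t$ in the box.

Let $I$ minimize $F_i(t)$, and put $\mu=\mu_I$ and $\sigma=\min(t,\sigma_I)$ coordinatewise. Then $\min_iF_i(t)=\mu+|t-\sigma|$. If $(t',\sigma')$ is an independent copy, then

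$$F_I(t')\le\mu+|(\sigma'-\sigma)_+|+|t'-\sigma'| .$$

Average over the copy and choose the best outcome of $t$. By Lemma 4,

$$\min_i\mathbf EF_i(t)\le V+\mathbf E|t-\sigma|\le C\,\mathbf E\big(\mu+|t-\sigma|\big),$$

which proves the claim. Select candidate $i$ with probability $q_i$. Outside an event of uniformly vanishing probability, the true $t$ lies in the box and (11) holds on each dataset. Since net errors are bounded, the upper bound follows.

*Lower bound.* Let $p$ attain the maximum in (8). The function there decreases on $[1/2,1]$, so $p\le1/2$. Put

$$v=\frac1{1+(m-1)\rho p},\qquad\tau=\rho v,\qquad w=(1-\rho p)v\ge0 .$$

Let $f,g,h$ realize the points $(v,0)$, $(0,0)$ and $(0,w/m)$. Candidate $0$ uses $h$ on every dataset. For $j=1,\dots,m$, candidate $j$ uses $f$ on dataset $j$ and $g$ elsewhere. Draw the distributions as follows. With probability $1-mp$, all datasets have $\mathbf P^\circ$. For each $j$, with probability $p$, dataset $j$ alone has a uniformly random member of the $\tau$-alternative.

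We compute net errors in units of $\epsilon$ and up to $m\eta$, noting that $G(v,\tau)=v$. Candidate $0$ has average error $w+mp\tau=1$, and candidate $j$ has average error $v+(m-1)p\tau=1$. In all $m+1$ situations, the selection probabilities of any rule are within $\zeta$ of those under $\mathbf P^\circ$. Its average error is therefore at least $1-O(\zeta)$. The best candidate has average error at most

$$(1-mp)w+mpv=v(1-\rho p+m\rho p^2)=1/C_m .$$

Given a constant below $C_m$, fix $\eta$ small enough and then let $\zeta\to0$. A positive gap remains at every sample size. □
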